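# Online Revenue Maximization When Only Purchases Reveal the Consumer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts prices for $m$ products to $T$ consumers, drawn independently from an unknown distribution on $n$ types with unknown separable concave utilities. Shen (2022) assumes that each purchase discloses the buyer's type. We ask i) how much purchases really disclose, and ii) what regret is possible when the seller sees nothing else. For markups and quantities in $[0,1]$ and $2\le n\le T$, we determine the minimax regret up to powers of $\log T$ whenever $n\le m$ or $n\ge T^{2/3}m^{-1/3}$. It is $m\sqrt T+m(nT)^{1/3}$ in the first range, and has the further term $(mT)^{2/3}$ in the second. Thus regret can grow like $m^{2/3}$ although the products do not interact in any utility, and learning them separately is polynomially suboptimal. Between the two ranges our bounds do not match in general.

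**Contents.** 1. Introduction · 2. How Much Do Purchases Reveal · 3. Regrets And Prediction Errors · 4. One-Time Survey Algorithm · 5. Dynamical Elimination Algorithm · 6. Lower Bounds For All Algorithms

## 1. Introduction

A seller who posts prices learns about consumers through what they buy. In the model of Shen [1] there are $m$ products and $n$ types, and each type has a concave utility that is a sum over products. Under smoothness conditions, [1] gives a regret bound of $O(\sqrt{T\log T})$ for a fixed market, and lower bounds of order $\sqrt{\log T}$ for particular algorithms. A key assumption is that purchasing behavior identifies the type. Different types can buy the same bundle, so this amounts to giving the seller a *label* after each sale. We study how far the guarantee extends without labels or smoothness.

The closest results without labels concern one product. Kleinberg and Leighton [2] found the rate $T^{2/3}$ for unrestricted populations. For $n$ valuations, Cesa-Bianchi, Cesari and Perchet [3, Theorem 1] proved a minimax lower bound $\Omega(\sqrt{nT})$ when $3\le n\le T^{1/3}$. Matching upper bounds appear in [4, 5], and [5] also studies labels in contextual pricing. Dai, Lin and Slivkins [6] show that a second menu option for the *same* product lowers regret to $\tilde O(\sqrt T)$. Learning across *different* products has been obtained from low-rank demand models [7], and bandits with given control variates are studied in [8]. For our model, the best earlier guarantees we know treat the products separately. They give $\tilde O(mT^{2/3})$, or $\tilde O(m\sqrt{nT})$ for linear utilities.

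We assume no relation among the products except that they are sold to the same population. Let $\mathcal R$ be the minimax regret without labels, with markups and quantities in $[0,1]$. For all $m\ge1$, $T\ge3$ and $2\le n\le T$, we prove

$$\mathcal R\ \ge\ \frac{c}{\log T}\Big(m\sqrt T+m(nT)^{1/3}+\min\{mn,\,(mT)^{2/3}\}\Big),\tag{1.1}$$

$$\mathcal R\ \le\ C(\log T)^5\Big(m\sqrt T+m(nT)^{1/3}+\min\{\sqrt{mnT},\,(mT)^{2/3}\}\Big).\tag{1.2}$$

Throughout, $c,C$ denote positive absolute constants, logarithms are natural, and a tilde hides powers of $\log T$ only. The bounds match in the following ranges.

| Population size | Minimax regret |
|---|---|
| $n\le\min\{m,\sqrt T\}$ | $\tilde\Theta(m\sqrt T)$ |
| $T^{2/3}m^{-1/3}\le n\le T/m$ | $\tilde\Theta((mT)^{2/3})$ |
| $\max\{\sqrt T,T/m\}\le n\le T$ | $\tilde\Theta(m(nT)^{1/3})$ |

Section 2 shows that purchases of a random half of the products nearly determine purchases of the other half. Section 3 defines regret and turns this fact into a predictor. Sections 4 and 5 give an algorithm that attains (1.2) without knowing $n$. Section 6 proves (1.1), and also shows that $\sqrt T$ is unavoidable, in the minimax sense, under the hypotheses of [1].

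The main contribution is the rate $(mT)^{2/3}$. A larger catalogue substitutes for labels, and we construct a population on which no choice of prices exploits this faster, up to logarithms.

## 2. How Much Do Purchases Reveal

Type $i$ has probability $w_i$ and utility $\sum_j v_{ij}(y_j)$ for a bundle $y\in[0,1]^m$, where each $v_{ij}$ is continuous and concave. We subtract the linear product costs from the utilities, so that a price $p\in[0,1]$ means a markup. The demand

$$d_{ij}(p)=\max\ \operatorname*{arg\,max}_{y\in[0,1]}\{v_{ij}(y)-py\}$$

is nonincreasing in $p$. Sections 2–5 use only this monotonicity.

Fix nonempty finite price sets $U_1,\dots,U_m$. Independently draw a uniformly random set $F$ of *reference products* and a uniform price $q_j\in U_j$ for each $j$. For a random type $I$, put $X_j=d_{Ij}(q_j)$. We call $Z=(X_j)_{j\in F}$ the consumer's *signature*. Given $F$ and $q$, it takes at most $n$ values.

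For $j\notin F$, let $P$ be an independent uniform price in $U_j$ and let $Y=d_{Ij}(P)$. Conditionally on $F$ and $q$, define

$$g_z(p)=\mathbb E[d_{Ij}(p)\mid Z=z],\qquad \sigma_j=\mathbb E\,|Y-g_Z(P)|.$$

We bound the unexplained demand $\sigma_j$ by an entropy argument familiar from pinning and correlation rounding [9, 10].

If $X\in[0,1]$ has point masses $\pi_x$ and $X'$ is an independent copy, then

$$\mathbb E|X-\mathbb EX|\le\mathbb P(X\ne X')=\sum_x\pi_x(1-\pi_x)\le H(X).$$

Hence $\sigma_j\le\mathbb E_{q_j}H(X_j\mid X_F)$, where entropies are computed for fixed $F$ and $q$. For fixed $q$, the number $H(X_j\mid X_{F\setminus\{j\}})$ is independent of the fair coin that decides whether $j\in F$. Therefore

$$\mathbb E_F\sum_{j\notin F}H(X_j\mid X_F)=\mathbb E_F\sum_{j\in F}H(X_j\mid X_{F\setminus\{j\}})\le\mathbb E_F H(X_F)\le\log n.$$

The first inequality follows from the chain rule, because conditioning reduces entropy. Averaging over $q$ proves the following.

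**Theorem 2.1.** *For every market with at most $n$ types and all nonempty finite price sets,*
$$\mathbb E\sum_{j\notin F}\sigma_j\le\log n.$$

So a signature need not identify the type, but the total demand it leaves unexplained is bounded independently of $m$.

## 3. Regrets And Prediction Errors

In round $t$ the seller posts $p_t\in[0,1]^m$. An independent type $I_t$ arrives, and the seller sees the bundle $(d_{I_tj}(p_{tj}))_j$. Write $r_j(p)=p\sum_iw_id_{ij}(p)$.

**Definition 3.1.** The regret of a possibly randomized policy $\pi$ is

$$R_T(\pi)=\mathbb E\sum_{t=1}^T\sum_{j=1}^m\Big(\sup_p r_j(p)-r_j(p_{tj})\Big).$$

Let $\mathcal R=\mathcal R(m,n,T)$ be its infimum over policies of the supremum over markets with at most $n$ types. Define $\mathcal R^{\rm lab}\le\mathcal R$ in the same way for a seller who also sees $I_t$ after round $t$. We always assume $T\ge3$ and $2\le n\le T$.

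A policy that prices each product from its own sales alone has worst-case regret at least $m\,\mathcal R(1,n,T)$. Indeed, on $m$ copies of one product, its regret is $m$ times that of a uniformly chosen component policy. By [3], such policies lose $\Omega(mT^{2/3})$ once $n\ge T^{1/3}$.

For the upper bound we restrict prices to $\mathcal G=\{1/T,2/T,\dots,1\}$ and round observed quantities down to multiples of $1/T$. Each step lowers the best revenue of a product by at most $1/T$, and true revenue is at least rounded revenue. So, at a total cost of $2m$, we assume through Section 5 that demands lie in $\{0\}\cup\mathcal G$ and compete with the best grid prices.

The seller does not know $g_z$, so we use a nearest-neighbor rule in the spirit of [11]. Fix $F$, $q$ and $j\notin F$, and take $N$ independent training copies of $(Z,P,Y)$. Among those with signature $z$ and price at least $p$, select the one with the lowest price, taking the earliest in a tie. Let $f(z,p)$ be its quantity, or $0$ if there is none.

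Write $U_j=\{u_1<\dots<u_s\}$, and set $u_{s+1}=\infty$ and $g_z(\infty)=0$. For a fresh copy $(Z,P,Y)$, let $P'$ be the selected price, or $\infty$ if there is none. Then

$$|Y-f(Z,P)|\le|Y-g_Z(P)|+\big(g_Z(P)-g_Z(P')\big)+|g_Z(P')-f(Z,P)|.\tag{3.1}$$

The first term has mean $\sigma_j$. Put $a=\mathbb P(Z=z)/s$. For $\ell\le s$,

$$\mathbb P(Z=z,\ P\le u_\ell<P')=\sum_{k=1}^{\ell}a(1-ka)^N\le\int_0^1(1-x)^N\,dx\le\frac1N.$$

Multiply by $g_z(u_\ell)-g_z(u_{\ell+1})\ge0$ and sum over $\ell$ and $z$. This bounds the mean of the second term by $n/N$. Finally,

$$\mathbb P(Z=z,\ P'=u_\ell)=\sum_{k=0}^{\ell-1}a\big[(1-ka)^N-(1-(k+1)a)^N\big]\le a=\mathbb P(Z=z,\ P=u_\ell).$$

The selection uses only signatures and prices. Given these, the selected quantity has the law of $Y$ given $(Z,P)=(z,u_\ell)$. So the third term of (3.1) has mean at most $\sigma_j$, and we have proved the following.

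**Proposition 3.2.** *Averaging over the training sample and a fresh consumer,*
$$\mathbb E|Y-f(Z,P)|\le2\sigma_j+n/N.$$

## 4. One-Time Survey Algorithm

We now use the predictor to obtain confidence intervals for revenue. The construction combines a doubly robust estimator [12] with confidence bands for monotone functions [13].

Fix a product and omit its index. For $y\in\mathcal G$, let $S_y(p)=\mathbb P(d_I(p)\ge y)$. This function is nonincreasing and takes at most $n+1$ values, and

$$r(p)=\frac pT\sum_{y\in\mathcal G}S_y(p).$$

A *window* is a nonempty set $W$ of consecutive elements of $U$. Put $\mu(W)=|W|/|U|$ and $L=5\log T$.

> **Algorithm 1: One-Time Survey.** Input: nonempty $U_1,\dots,U_m\subseteq\mathcal G$ and $N\ge1$.
>
> Draw $F$ and $q$ as in Section 2. Run steps 1–3, then run them again with $F$ replaced by its complement.
>
> 1. For $2N$ rounds, post $q_j$ on each $j\in F$ and a fresh independent uniform price from $U_j$ on each $j\notin F$.
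> 2. For each $j\notin F$, build $f$ from the first $N$ rounds. With $t$ ranging over the last $N$ rounds, compute for all $y\in\mathcal G$ and all windows $W$:
> $$e_{ty}=\mathbf 1\{Y_t\ge y\}-\mathbf 1\{f(Z_t,P_t)\ge y\},\qquad M_y(W)=\sum_t|e_{ty}|\mathbf 1\{P_t\in W\},$$
> $$\hat S_y(W)=\frac1{N|W|}\sum_t\sum_{p\in W}\mathbf 1\{f(Z_t,p)\ge y\}+\frac1{N\mu(W)}\sum_te_{ty}\mathbf 1\{P_t\in W\},$$
> $$\beta_y(W)=\sqrt{\frac LN}+\frac{\sqrt{2LM_y(W)}+4L}{N\mu(W)}.$$
> 3. For each $j\notin F$ and $p\in U_j$, output
> $$r_j^+(p)=\frac pT\sum_y\min_{W:\max W=p}\big(\hat S_y(W)+\beta_y(W)\big),$$
> $$r_j^-(p)=\frac pT\sum_y\max_{W:\min W=p}\big(\hat S_y(W)-\beta_y(W)\big).$$

The survey takes $4N$ rounds, posts only prices from the sets $U_j$, and needs polynomial computation. Let $\omega_j$ be the average of $r_j^+-r_j^-$ over $U_j$.

For the analysis only, call $(K,\delta)$ *admissible* if it equals $(n+1,0)$, or if $K\in\{1,\dots,n\}$ and $\delta=1/K$.

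**Theorem 4.1.** *There are events $\mathcal E_j$, each of probability at least $1-5T^{-2}$, on which $r_j^-\le r_j\le r_j^+$ throughout $U_j$. For every admissible pair,*

$$\mathbb E\sum_j\mathbf 1_{\mathcal E_j}\omega_j\le CL^2\Phi(N),\qquad \Phi(N)=m\delta+\frac m{\sqrt N}+\sqrt{\frac{Km}N}+\frac{m\sqrt{Kn}}N.$$

*Proof.* Fix a product and condition on $F$, $q$ and its training rounds. Let $S_y(W)$ be the average of $S_y$ over $W$. Since $P_t$ is independent of $I_t$, the estimator $\hat S_y(W)$ has mean $S_y(W)$.

By Hoeffding's inequality, its first part is within $\sqrt{L/N}$ of its own mean, except with probability $2e^{-L}$. The variables $e_{ty}\mathbf 1\{P_t\in W\}$ lie in $\{-1,0,1\}$, and their variances sum to at most $\nu=\mathbb EM_y(W)$. By Bernstein's inequality, their sum deviates by at most $\sqrt{2\nu L}+4L/3$, except with probability $2e^{-L}$.

Chernoff's bound gives $M_y(W)\ge\nu-\sqrt{2\nu L}$, except with probability $e^{-L}$. This implies $\sqrt\nu\le\sqrt{M_y(W)}+\sqrt{2L}$. Together these estimates give

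$$|\hat S_y(W)-S_y(W)|\le\beta_y(W).$$

Let $\mathcal E_j$ be the event that this holds for all of the at most $T^3$ pairs $(y,W)$. It has the stated probability. On it, monotonicity of $S_y$ gives $r_j^-\le r_j\le r_j^+$.

Next we bound the width on $\mathcal E_j$. For each $y$, partition $U_j$ into at most $K$ windows $B$ on which $S_y$ varies by at most $\delta$. For $p\in B$, put $W^-=B\cap[0,p]$ and $W^+=B\cap[p,1]$. Then

$$r_j^+(p)-r_j^-(p)\le\frac1T\sum_y\big(\delta+2\beta_y(W^-)+2\beta_y(W^+)\big).$$

We have $M_y(W^\pm)\le M_y(B)$ and

$$\frac1{|U_j|}\sum_{p\in B}\frac1{\mu(W^\pm)}=\sum_{k=1}^{|B|}\frac1k\le L.$$

Average over $p$ and apply Cauchy–Schwarz over $B$ and $y$. This gives

$$\omega_j\le\delta+4\sqrt{\frac LN}+\frac{4L}N\Big(\sqrt{2LK\bar M_j}+4KL\Big),\tag{4.1}$$

where $\bar M_j=\frac1T\sum_yM_y(U_j)=\sum_t|Y_t-f(Z_t,P_t)|$.

Apply Proposition 3.2 and Theorem 2.1 to both halves of the survey. They give $\mathbb E\sum_j\bar M_j\le4N\log n+mn$, and hence

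$$\mathbb E\sum_j\sqrt{\bar M_j}\le2\sqrt{mN\log n}+m\sqrt n.$$

Now sum (4.1) over $j$, using $\log n\le L$ and $K\le\sqrt{2Kn}$. ∎

The term $\sqrt{Km/N}$ is the cost of using signatures in place of labels. If $Z_t$ is the label itself, then $\sigma_j=0$ and this term is absent.

## 5. Dynamical Elimination Algorithm

A survey controls only the average width. Repeating it on the worse half of the prices controls every width, which lets us discard poor prices. As in [1], the learning periods grow geometrically. Put $Q=\lfloor\log_2T\rfloor+1$.

> **Algorithm 2: Dynamical Elimination.** Start with $A_j=\mathcal G$ for all $j$. For epochs $s=0,1,\dots$, until $T$ rounds have passed:
>
> 1. Set $U_j=A_j$ for all $j$.
> 2. Repeat $Q$ times. Run Algorithm 1 with $N=2^s$. For each $j$, record $r_j^\pm$ at the $\lceil|U_j|/2\rceil$ prices with the smallest widths. Remove those prices from $U_j$, unless $|U_j|=1$.
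> 3. Using the latest records, let $p_j^\circ$ maximize $r_j^-$ on $A_j$. Replace $A_j$ by
> $$\{p_j^\circ\}\cup\{p\in A_j:r_j^+(p)\ge r_j^-(p_j^\circ)\}.$$

Since $|A_j|\le T$, step 2 records every price of $A_j$. The algorithm runs in time polynomial in $m$ and $T$, which are its only inputs.

**Theorem 5.1.** *On every market with at most $n$ types, Algorithm 2 has regret at most the right side of (1.2). If labels are observed and used as signatures, the minimum term can be omitted.*

*Proof.* Call product $j$ *good* if $\mathcal E_j$ holds in every completed survey. This fails with probability at most $5/T$, so the other products contribute at most $5m$ to expected regret. Epoch $0$ contributes at most $4Qm$.

For a good product, the best grid price $p^*$ is never discarded. Let $\Omega_j$ be its largest recorded width in epoch $s$. Every survivor $p$ satisfies

$$r_j(p)\ge r_j^+(p)-\Omega_j\ge r_j^-(p^*)-\Omega_j\ge r_j(p^*)-2\Omega_j.$$

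A recorded width is at most twice the average width of its survey. So $\Omega_j$ is at most twice the sum of the $Q$ values of $\omega_j$ in that epoch.

By Theorem 4.1, applied conditionally on the past of each survey, the good products lose at most $CQL^2\Phi(2^s)$ in expectation per round of epoch $s+1$. That epoch has at most $4Q2^{s+1}$ rounds. Summing over $2^s\le T$ and adding the rounding cost gives

$$R_T\le CL^5\Big(m\delta T+m\sqrt T+\sqrt{KmT}+m\sqrt{Kn}\Big).\tag{5.1}$$

Put $\kappa=\min\{(mT)^{1/3},T^{2/3}n^{-1/3}\}\ge1$ and $D=\min\{\sqrt{mnT},(mT)^{2/3}\}$.

If $n\le\kappa$, take $(K,\delta)=(n+1,0)$. Then $n\le\sqrt T$ and $D=\sqrt{mnT}$, so (5.1) is at most $CL^5(m\sqrt T+D)$.

If $n>\kappa$, take $K=\lceil\kappa\rceil$ and $\delta=1/K$. Then $\sqrt{KmT}\le2D$ and $m\sqrt{Kn}\le2m(nT)^{1/3}$. Also $m\delta T\le mT/\kappa$, which equals $D$ or $m(nT)^{1/3}$ according to which term defines $\kappa$.

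With labels, $\sqrt{KmT}$ is absent from (5.1), and the same two cases apply with $\kappa=T^{2/3}n^{-1/3}$. ∎

## 6. Lower Bounds For All Algorithms

We give one construction for each term of (1.1). Each bounds the average regret under a prior on markets, so it suffices to consider deterministic policies.

### 6.1. Two smooth types

Let $\varphi(p)=1-(1-2p)_+^3$. For every product, give two types the demands $d_\pm(p)=\varphi(p)/p\pm1$, which lie in $[0,7]$.

The function $\varphi(p)/p$ equals $6-12p+8p^2$ on $[0,\frac12]$ and $1/p$ on $[\frac12,1]$. It is $C^2$, with derivative in $[-12,-1]$. On the quantities that can be bought, the utilities defined by $v_\pm'=d_\pm^{-1}$ therefore satisfy

$$v''=1/d'\le-1/12,\qquad v'''=d''/|d'|^3\le2.$$

These are the regularity conditions of [1]. The revenues $\varphi(p)\pm p$ are also concave.

Put $\varepsilon=1/(4\sqrt T)$ and give type $+$ probability $(1+\varepsilon)/2$ or $(1-\varepsilon)/2$. Expected revenue is then $\varphi(p)+\varepsilon p$ or $\varphi(p)-\varepsilon p$. Prices $p\le3/4$ lose at least $\varepsilon/4$ in the first market, and prices $p>3/4$ lose at least $\varepsilon/4$ in the second.

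The two label sequences have relative entropy $T\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le1/6$, so their total variation distance is below $1/2$. The two regrets thus sum to at least $mT\varepsilon/8$. Dividing quantities by $7$ restores our normalization.

**Theorem 6.1.** *For every policy and horizon, some two-type market satisfying the above regularity conditions forces regret $m\sqrt T/64$, even with labels and known utilities. In particular, $\mathcal R^{\rm lab}\ge m\sqrt T/448$.*

### 6.2. Ladder markets and a testing inequality

The other constructions hide one good price among prices of equal revenue, an idea from [2]. Define *rungs* $a_k=K/(2K-k)$ for $0\le k\le K$.

A type of *rank* $V$ for a product has utility $a_Vy$ for it. It buys one unit at rung $k$ if $V\ge k$, and nothing otherwise. One anchor type has probability $1/2$ and rank $K$ for every product. The other, *ordinary*, types share the remaining probability equally.

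Raising a price to the next rung changes no purchase, so we may assume that policies post only rungs. If a fraction $1-k/K+\Delta$ of the ordinary types have rank at least $k$, then

$$r(a_k)=\tfrac12+\tfrac12a_k\Delta,\qquad \tfrac12\le a_k\le1.\tag{6.1}$$

We also need a standard stopping argument for Hellinger processes (compare [14, Chapter V]). Write $h(\mathsf p,\mathsf q)=1-\sum_x\sqrt{\mathsf p(x)\mathsf q(x)}$.

**Lemma 6.2.** *Let $\mathbb P,\mathbb Q$ be laws of $T$ finitely valued observations, given by conditional kernels. Let $h_t$ be the value of $h$ between the two kernels for observation $t$, given the past. For every event $E$,*

$$\mathbb Q(E)\le\mathbb P(E)+\tfrac14+32\,\mathbb E_{\mathbb P}\sum_th_t.$$

*Proof.* Let $\tau\in\{0,\dots,T\}$ be the last time with $h_1+\dots+h_\tau\le1/32$. Whether $\tau\ge t$ is known before observation $t$. Replace observations after $\tau$ by blanks, and call the resulting laws $\mathbb P',\mathbb Q'$.

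Summing out the observations from last to first gives

$$\sum_x\frac{\sqrt{\mathbb P'(x)\mathbb Q'(x)}}{\prod_{t\le\tau}(1-h_t)}=1.$$

Each denominator is at least $31/32$. So $h(\mathbb P',\mathbb Q')\le1/32$, and their total variation distance is at most $\sqrt{2h}\le1/4$. Apply this to $E^c\cap\{\tau=T\}$, and bound $\mathbb P(\tau<T)$ by Markov's inequality. ∎

### 6.3. Anonymous consumers on shifted cycles

Copying one hard product $m$ times would let the seller post adjacent prices on two copies. This produces the very informative interval queries of [6]. We instead need a population on which *every* price vector keeps most purchase boundaries far apart.

Let $K\ge16$ be divisible by $4$. The ordinary types are the pairs $(g,x)\in\{1,\dots,G\}\times\mathbb Z_K$, so they form $G$ cycles. Given shifts $s_{jg}\in\mathbb Z_K$, the *base rank* of $(g,x)$ for product $j$ is

$$(x+s_{jg})\bmod K\in\{0,\dots,K-1\}.$$

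Suppose product $j$ is bought exactly when the base rank is at least a threshold $\ell_j$. On cycle $g$, positions $x-1$ and $x$ can then differ in their purchase of $j$ only if $x$ is one of the two *marks*

$$-s_{jg}\qquad\text{and}\qquad u_{jg}=\ell_j-s_{jg}.$$

Let $\psi(x)=1/\max\{1,\|x\|\}$, where $\|x\|$ is the cyclic distance to $0$. With an empty maximum equal to $0$, put

$$\Psi_j(\ell)=\sum_{g=1}^G\ \max_{j'\ne j}\ \max\{\psi(u_{jg}+s_{j'g}),\ \psi(u_{jg}-u_{j'g})\}.$$

**Lemma 6.3.** *There are shifts such that, simultaneously for all $\ell\in\mathbb Z_K^m$,*

$$\sum_j\Psi_j(\ell)\le\big(24Gm^2/K+4m\big)\log K.$$

*Proof.* Choose independent uniform shifts and fix $\ell$. Let $\xi_{jg}\in[0,1]$ be the summand of $\Psi_j$ with its maximum restricted to $j'<j$. Reveal the shifts cycle by cycle, in increasing order of $j$.

Given the earlier shifts, $u_{jg}$ is uniform. Since $\sum_x\psi(x)\le3\log K$, the conditional mean of $\xi_{jg}$ is at most $6m(\log K)/K$. Using $e^\xi\le1+2\xi$ on $[0,1]$, we get

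$$\mathbb E\exp\Big(\sum_{j,g}\xi_{jg}\Big)\le\exp\big(12Gm^2(\log K)/K\big).$$

So this sum exceeds $(12Gm^2/K+2m)\log K$ with probability at most $K^{-2m}$. The same holds for the restriction $j'>j$, by reversing the order. A union bound over both restrictions and all $\ell$ has total $2K^{-m}<1$. ∎

**The prior.** Fix such shifts, and let $\mathcal M=\{K/4,\dots,3K/4\}$. Independently for each product, let $\theta_j=0$ with probability $1/2$, and otherwise let $\theta_j$ be uniform on $\mathcal M$. Ranks equal base ranks, except that base rank $\theta_j-1$ is raised to $\theta_j$ when $\theta_j\ne0$.

Posting rung $k$ therefore gives threshold $k-1$ if $k=\theta_j\ne0$, and threshold $k$ otherwise. Let $\ell^t$ be the threshold vector in round $t$. By (6.1), when $\theta_j\ne0$, every rung other than $\theta_j$ loses at least $1/(4K)$.

**Information in one round.** Fix $j$, a rung $k\in\mathcal M$, the other coordinates of $\theta$, and the past observations. We compare the laws of the next bundle under $\theta_j=0$ and $\theta_j=k$. They agree unless product $j$ is offered at rung $k$, so suppose it is. Compute all marks under $\theta_j=0$.

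On cycle $g$, only position $u_{jg}-1$ changes its purchase. Let $\rho$ be the distance from $u_{jg}$ to the nearest of the other $2m-1$ marks, counted with multiplicity.

If $\rho\ge1$, the $\rho$ positions just before $u_{jg}$ all buy one bundle. The $\rho$ positions starting at $u_{jg}$ all buy that bundle together with product $j$. The change thus moves conditional probability $1/K$ between two bundles, each of conditional probability at least $\rho/K$. Since $(\sqrt a-\sqrt b)^2\le(a-b)^2/a$, the laws on this cycle satisfy $h\le1/(K\rho)$. If $\rho=0$, total variation gives $h\le1/K$.

The other mark of product $j$ is at distance at least $K/4$ from $u_{jg}$. Each cycle has probability $1/(2G)$, and $h$ is jointly convex. The full bundle laws therefore satisfy

$$h_t^{jk}\le\mathbf 1\{p_{tj}=a_k\}\Big(\frac{\Psi_j(\ell^t)}{2GK}+\frac2{K^2}\Big).\tag{6.2}$$

**Information over all products.** Let $\mathbb P_{j,k}$ be the joint law of the market and the history, conditioned on $\theta_j=k$. Since $\theta_j=0$ has probability $1/2$, we have $\mathbb E_{j,0}X\le2\mathbb EX$ for every $X\ge0$. This puts all products under one law, where Lemma 6.3 applies to each $\ell^t$.

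Sum (6.2) over $t$, $k$ and $j$, and use $|\mathcal M|\ge K/2$. We obtain

$$\bar h:=\frac1{m|\mathcal M|}\sum_{j}\sum_{k\in\mathcal M}\mathbb E_{j,0}\sum_th_t^{jk}\ \le\ \Big(\frac{52\,mT}{K^3}+\frac{8T}{GK^2}\Big)\log K.\tag{6.3}$$

Suppose $\bar h\le1/256$. Let $E_{jk}$ be the event that product $j$ is offered at rung $k$ more than $T/2$ times. For fixed $j$ these events are disjoint, so $\mathbb P_{j,0}(E_{jk})$ averages at most $2/K\le1/8$.

Apply Lemma 6.2 for each value of the other coordinates of $\theta$, and then average. The mean of $\mathbb P_{j,k}(E_{jk})$ over $j$ and $k$ is at most $\frac18+\frac14+\frac18=\frac12$. The average regret is therefore at least

$$m\cdot\frac12\cdot\frac12\cdot\frac T2\cdot\frac1{4K}=\frac{mT}{32K}.\tag{6.4}$$

**Parameters.** For a large absolute constant $A$, take

$$K=4\Big\lceil A\big((mT)^{1/3}+T/n\big)\log T\Big\rceil.$$

If $K\le n-1$, put $G=\lfloor(n-1)/K\rfloor$. The market has $GK+1\le n$ types, with $GK\ge n/4$ and $\log K\le\log T$. Then (6.3) is at most $A^{-3}+8/A\le1/256$, so (6.4) holds.

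If $K\ge n$, then $K\ge T/n$ gives $K\ge\sqrt T$. Theorem 6.1 then yields $\mathcal R\ge c\,mT/K$ as well. This proves our main lower bound.

**Theorem 6.4.** *For $m\ge1$, $T\ge3$ and $2\le n\le T$,*

$$\mathcal R(m,n,T)\ge\frac c{\log T}\min\{mn,\ (mT)^{2/3}\}.$$

### 6.4. Consumers who seldom return

The remaining term is present even with labels. The seller then locates each rank only within an interval, much as in interval censoring [15].

We use fixed type probabilities and draw ranks independently across products. Given the ranks for all other products, their sales are determined by the prices and labels. So it suffices to treat one product and multiply by $m$.

If $n\le4\sqrt T$, Theorem 6.1 already gives $\mathcal R^{\rm lab}\ge c\,m(nT)^{1/3}$. Otherwise, with $A$ a large absolute constant, put

$$s=\lceil T/n\rceil,\qquad b=\lfloor(n-1)/s\rfloor,\qquad B=4\lceil A(b\log T)^{1/3}\rceil,\qquad K=sB.$$

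Then $s^2b\ge T/2$, $b\le n^2/T$ and $T/K\ge c(nT/\log T)^{1/3}$.

**The prior.** Split the ranks $0,\dots,K-1$ into $s$ consecutive blocks of length $B$, and assign $b$ ordinary types to each block. Under $\mathbb P_0$, ranks are independent and uniform in their blocks.

A *candidate* is a rung whose offset in its block lies in $[B/4,3B/4]$. There are at least $K/2$ candidates. For a candidate $k$, define $\mathbb P_k$ by giving each type in that block rank $k-1$ with probability $1/(2B)$ and rank $k$ with probability $3/(2B)$, leaving the rest unchanged. The prior is $\mathbb P_k$ for a uniform candidate $k$.

By (6.1), the mean revenue curve under $\mathbb P_k$ is higher at rung $k$ than at any other rung by at least $1/(8K)$. At each rung, the realized fraction of ordinary buyers differs from its mean by a centered sum of at most $b$ independent indicators, divided by $sb$. Hoeffding's lemma bounds the expected largest deviation by $\sqrt{\log(2K)/T}$. Measuring regret with the mean curve therefore changes its expectation by at most $C\sqrt{T\log T}$.

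**Stopping.** Put $M=48T/K$. Call $k$ *crowded* once, for some integer $r\ge0$, more than $M(2r+1)$ rounds have used rungs in $[k-r,k+r]$.

At most $3T/M=K/16$ rungs ever become crowded. To see this, choose disjoint witnessing intervals greedily by decreasing length. Their total length is at most $T/M$, and their triples cover all crowded rungs.

Fix a candidate $k$, and stop just before the round that would make it crowded. For a type $i$ in its block, let $J_i$ be the interval of ranks in the block consistent with the stopped history. The likelihood ratio of that history is $\prod_i(1+x_i)$, where

$$x_i=\frac{\mathbf 1\{k\in J_i\}-\mathbf 1\{k-1\in J_i\}}{2|J_i|}.$$

Each $1+x_i$ is the likelihood ratio for changing type $i$ alone, so $\mathbb E_0x_i=0$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, the stopped laws have relative entropy at most $\sum_i\mathbb E_0x_i^2$.

**Bounding the entropy.** Type $i$ has probability $w=1/(2sb)$, and $wM\le48/B$. If $x_i\ne0$, then $i$ was offered rung $k$. This has probability at most $wM$.

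Suppose also that $|J_i|\le r$ for an integer $1\le r<B/4$. Then its rank lies in $[k-r,k+r-1]$, which has probability $2r/B$. It must also have been offered a second rung within distance $r$ of $k$, to create the other end of $J_i$.

Before stopping there are at most $M$ rounds at rung $k$ and at most $3rM$ rounds at these other rungs. Number the rounds of each kind in order. Labels are drawn after prices, so given all ranks, any specified pair of such rounds both occur with label $i$ with probability at most $w^2$. Hence

$$\mathbb P_0(x_i\ne0,\ |J_i|\le r)\le6r^2(wM)^2/B.$$

Split according to $r/2<|J_i|\le r$, for powers of two $r<B/4$. In the remaining case $|J_i|>B/8$. This gives

$$\sum_i\mathbb E_0x_i^2\le b\Big(\frac{6(wM)^2\log_2B}B+\frac{16wM}{B^2}\Big)\le\frac{Cb\log B}{B^3}\le\frac1{32}$$

when $A$ is large.

By Pinsker's inequality, the probabilities that $k$ becomes crowded under $\mathbb P_0$ and $\mathbb P_k$ differ by at most $1/8$. The former averages at most $1/8$ over candidates. So with prior probability at least $3/4$, rung $k$ is used at most $M\le T/2$ times. Therefore

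$$\mathcal R^{\rm lab}\ge m\Big(\frac{3T}{64K}-C\sqrt{T\log T}\Big).$$

By Theorem 6.1, $m\sqrt{T\log T}\le C\sqrt{\log T}\,\mathcal R^{\rm lab}$. Moving this term to the left proves the following.

**Theorem 6.5.** *For $m\ge1$, $T\ge3$ and $2\le n\le T$,*
$$\mathcal R^{\rm lab}\ge c\,m(nT)^{1/3}/\log T.$$

### 6.5. What is settled

Theorems 6.1, 6.4 and 6.5 together give (1.1).

The bound also holds if utilities must be strictly concave, as in [1]. Replace each utility $ay$ by $(a+\eta)y-\eta y^2/2$. Demand changes only at prices in $(a,a+\eta)$, and the best revenue does not fall. For any fixed policy and ladder market, the probability of ever posting such a price tends to $0$ as $\eta\downarrow0$. The worst-case regret of that policy is therefore at least as large over strictly concave markets.

Comparison with Theorem 5.1 gives the table in Section 1 and three consequences.

1. Labels improve minimax regret by at most logarithmic factors whenever $m\ge\min\{n,T/n\}$.
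2. For $T^{2/3}\le n\le T$ and every $m$,
$$\mathcal R=\tilde\Theta\Big(\frac{mT^{2/3}}{\min\{m,T/n\}^{1/3}}\Big),\qquad \frac{\mathcal R}{\mathcal R^{\rm lab}}=\tilde\Theta\Big(\max\Big\{1,\frac T{mn}\Big\}^{1/3}\Big).$$
In this range, adding products lowers the regret per product until their number reaches the average number of visits per type.
3. At $m=n=\lceil\sqrt T\rceil$, every policy that learns the products separately is worse than optimal by a factor $\tilde\Omega(T^{1/6})$.

We have not determined the rate throughout $m<n<T^{2/3}m^{-1/3}$, where (1.1) and (1.2) can differ polynomially. This range is empty when $m\ge\sqrt T$.
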